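\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dc}{\mathcal{D}}
\newcommand{\vol}{\mathrm{vol}}

\begin{document}

\title{\textbf{Finite entropy and $L_1$ consistency of kernel density estimators with general bandwidth sequences}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $f_{n,h}$ be a kernel estimator of an arbitrary density on $\R^d$, and let the bandwidth depend on the data and on the location, subject only to $a_n\le h\le b_n$. Dony and Einmahl (2006) showed that in weighted sup-norms this freedom does not change the order of the stochastic error. We prove that the same is true in $L_p$ for $1<p<\infty$, whereas in $L_1$ the errors of all dyadic bandwidths between $a_n$ and $b_n$ add up. This leads to a necessary and sufficient condition for all such estimators to be $L_1$ consistent. The condition holds whenever $b_n\to0$ and $na_n\to\infty$ if and only if $f\log_+f$ is integrable and the integer part of an observation has finite entropy. For regular densities we determine the largest possible $L_1$ error up to a term tending to zero.
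\end{abstract}

\noindent\textbf{Keywords:} kernel density estimator, uniform in bandwidth, $L_1$ consistency, entropy, maximal function.\smallskip\\
\noindent\textbf{AMS Subject Classifications:} 62G07, 60F15, 42B25.

\section{Introduction}

Consider i.i.d.\ random vectors $X,X_1,X_2,\ldots$ in $\R^d$ with law $P$ and Lebesgue density $f$, which need not be bounded or continuous. Write $|\cdot|$ for the sup-norm on $\R^d$. By a kernel we mean a Borel function $K$ such that
$$\int K(x)\,dx=1\quad\text{and}\quad K(x)=0\ \text{ for }|x|>1/2,\leqno(K.i)$$
$$0\le K\le\kappa<\infty.\leqno(K.ii)$$
With $K_h(x)=h^{-1}K(x/h^{1/d})$, the kernel density estimator is
$$f_{n,h}(t)=\frac1n\sum_{i=1}^nK_h(X_i-t),\qquad t\in\R^d.$$
We call a pair of sequences $0<a_n\le b_n\le1$ \emph{admissible} if $b_n\to0$ and $na_n\to\infty$. A \emph{general bandwidth sequence} is any measurable choice $h_n=H_n(X_1,\ldots,X_n;t)\in[a_n,b_n]$.

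Einmahl and Mason \cite{EM} treated such bandwidths by means of bounds which are uniform in $h$. Dony and Einmahl \cite{DE} carried this over to the weighted sup-norms of Gin\'e, Koltchinskii and Zinn \cite{GKZ}. Under regularity and tail conditions they found that the stochastic error for a general bandwidth sequence is $O_\PP(\sqrt{|\log a_n|/na_n})$, just as for the deterministic bandwidth $a_n$. One reason for introducing weights was the estimation of functionals $\int\phi(f(t))dt$ with $\phi$ Lipschitz. In that application the weighted sup-norm serves only to bound an $L_1$ norm.

This suggests asking whether the principle of \cite{DE} is valid in $L_1$ itself. Is a general bandwidth sequence always as good as $a_n$, and if not, for which densities is it at least consistent? The quantity to be studied is
$$J_n:=\int\sup_{a_n\le h\le b_n}|f_{n,h}(t)-f(t)|\,dt,$$
with the supremum inside the integral.

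If the bandwidth does not depend on $t$, no condition on $f$ is needed for $L_1$ consistency. See Devroye \cite{D83} for deterministic bandwidths, and Devroye and Penrod \cite{DP} and Devroye and Gy\"orfi \cite{DG} for data-driven ones. The estimator is then a density, so that Scheff\'e's lemma is available. This remains true for bandwidths attached to the sample points \cite{D85}, but not for bandwidths depending on $t$. For these, Devroye and Lugosi \cite{DL} proved that the best bandwidth function cannot be matched from the data. Goldenshluger and Lepski \cite{GL} obtained pointwise majorants of the stochastic error which are uniform over a grid of bandwidths and contain a logarithmic factor. They used them to bound the risk of a particular selection rule, and introduced a tail condition involving a maximal function of $f$. Lepski \cite{L} gave upper bounds in $L_p$, uniform over bandwidth functions, for Gaussian white noise on a cube. We are not aware of two-sided bounds valid for all densities, or of a necessary and sufficient condition for $J_n\to0$. We provide both.

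\paragraph{Assumptions on the kernel.} As in \cite{DE}, we assume that the covering numbers of $\mathcal K=\{K((\cdot-t)/h^{1/d}):h>0,t\in\R^d\}$ satisfy
$$\sup_\pi\mathcal N(\kappa\epsilon,\mathcal K,L_2(\pi))\le A_1\epsilon^{-A_2},\qquad0<\epsilon<1,\leqno(K.iii)$$
where $\pi$ runs over all probability measures. We also assume that for some $\kappa_0>0$ and some integer $s\ge1$,
$$K(x)\ge\kappa_0\quad\text{for }|x|\le2^{-s}.\leqno(K.iv)$$
Suprema over $h$ of jointly Borel functions are universally measurable, and we work with completed measures. We write $x\asymp y$ if $cy\le x\le Cy$. Unless otherwise stated, the positive constants $c,C$ depend only on $d$ and $K$.

\paragraph{Dyadic notation.} Put $q=2^d$. Let $\dc_j$ be the partition of $\R^d$ into half-open dyadic cubes of side $2^{-j}$, and let $Q_j(t)$ be the cube of $\dc_j$ containing $t$. Define the integer $j(h)$ by $q^{-j(h)}\le h<q^{1-j(h)}$, and set
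$$S_n(a,b):=\sum_{j=j(b)}^{j(a)}\ \sum_{Q\in\dc_j}\min\Big\{P(Q),\sqrt{P(Q)/n}\Big\}.$$
The inner sum is the familiar order of the $L_1$ error of the empirical measure on a partition (compare \cite{BK}). Our first result is non-asymptotic.

\begin{theo}\label{th1}
Let $n\ge1$, $1\le p<\infty$ and $0<a\le b\le1$, where $b$ is so small that
\begin{equation}\label{small}
\PP\{|X-t|\le b^{1/d}/2\}\le1/2,\qquad t\in\R^d.
\end{equation}
Let $\psi$ be a positive Borel function with $\psi(x)\le\Lambda\psi(y)$ for $|x-y|\le b^{1/d}$, and set
$$V_{n,p}(a,b):=\E\int\sup_{a\le h\le b}|f_{n,h}(t)-\E f_{n,h}(t)|^p\,\psi(t)\,dt.$$
Then, with constants depending only on $d,K,p$ and $\Lambda$,
\begin{align}
V_{n,p}(a,b)&\asymp V_{n,p}(a,a),\qquad p>1,\label{pbig}\\
V_{n,1}(a,b)&\asymp\sum_{i\ge0:\,2^ia\le b}V_{n,1}(2^ia,2^ia).\label{pone}
\end{align}
If $\psi\equiv1$, then moreover $V_{n,1}(a,b)\asymp S_n(a,b)$.
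\end{theo}

So the principle of \cite{DE} holds for every density when $p>1$. For $p=1$, bounding the supremum by a sum over dyadic bandwidths loses only a constant factor, whatever the density. The main point of the theorem is the lower bound in (\ref{pone}).

\paragraph{Remark.} By the Cauchy--Schwarz inequality,
$$S_n(a,b)\le C(na)^{-1/2}\sum_{Q\in\dc_0}\sqrt{P(Q)}.$$
If the last sum is finite and $\phi$ is Lipschitz, the stochastic error of $\int\phi(f_{n,h_n}(t))dt$ is therefore $O_\PP((na_n)^{-1/2})$ for every general bandwidth sequence. Compared with the bound obtained through weighted sup-norms in \cite{DE}, the logarithm has disappeared and no regularity of $f$ is required.\\

To include the bias, let $F_j(t)=q^jP(Q_j(t))$ be the average of $f$ over $Q_j(t)$. For an admissible pair, put $k_n=j(b_n)$, $l_n=j(a_n)$ and
$$S_n:=S_n(a_n,b_n),\qquad D_n:=\int F_{l_n}\log(F_{l_n}/F_{k_n})\,dt.$$
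Thus $D_n$ is the Kullback--Leibler divergence between the averages of $f$ at the two extreme scales.

\begin{theo}\label{th2}
For every density and every admissible pair, with probability one,
\begin{equation}\label{crit}
c(S_n+D_n)-o(1)\le J_n\le C(S_n+D_n)+o(1)
\end{equation}
and
\begin{equation}\label{mass}
J_n=\int\sup_{a_n\le h\le b_n}f_{n,h}(t)\,dt-1+o(1).
\end{equation}
In particular, $J_n\to0$ in probability, $J_n\to0$ almost surely and $S_n+D_n\to0$ are equivalent.
\end{theo}

\paragraph{Remark.} Clearly $\|f_{n,h_n}-f\|_1\le J_n$ for every general bandwidth sequence. By measurable selection we can choose $h_n$ so as to maximize $f_{n,h}(t)$ to within $n^{-1}e^{-|t|}$. This choice does not involve $f$, and (\ref{mass}) shows that its $L_1$ error is $J_n+o(1)$. Hence $J_n\to0$ if and only if all general bandwidth sequences in $[a_n,b_n]$ give $L_1$ consistent estimators. If $J_n\not\to0$, the plug-in estimator based on this $h_n$ is inconsistent already for $\phi(x)=x$. Particular selection rules may of course do better.\\

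We can now say exactly which densities need no restriction on the bandwidth range, and which ranges need no restriction on the density.

\begin{theo}\label{th3}
(a) Suppose that
\begin{equation}\label{ent}
\int f\log_+f\,dt<\infty\quad\text{and}\quad H:=\sum_{Q\in\dc_0}P(Q)\log\frac1{P(Q)}<\infty.
\end{equation}
Then $J_n\to0$ almost surely for every admissible pair. If (\ref{ent}) fails, there is an admissible pair for which $J_n\to\infty$ almost surely.

(b) For a given admissible pair, $J_n\to0$ almost surely for every density if and only if $b_n/a_n$ is bounded.
\end{theo}

Condition (\ref{ent}) implies $\int f|\log f|\,dt<\infty$, and is equivalent to it if, for instance, $\log f$ is uniformly continuous. Its first half comes from the bias and corresponds to Stein's theorem \cite{St} on the integrability of the maximal function. Its second half reflects the effect of isolated observations, which also lies behind the tail conditions of \cite{GKZ,DE}. For regular densities this effect can be computed exactly. Put
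$$c_K:=\int_{\{1\le(2|x|)^d\le e\}}\ \sup_{h>0}K_h(x)\,dx.$$
For the uniform kernel on $[-1/2,1/2]^d$ we have $c_K=1$.

\begin{theo}\label{th4}
Let $(a_n,b_n)$ be admissible. Assume that for some $\Lambda\ge1$ and all large $n$,
\begin{equation}\label{reg}
f(x)\le\Lambda\,(f(y)+1/n)\quad\text{whenever }|x-y|\le b_n^{1/d}.
\end{equation}
Then with probability one,
\begin{equation}\label{exact}
J_n=c_K\int_{na_n}^{nb_n}\PP\{f(X)<1/u\}\,\frac{du}u+o(1).
\end{equation}
Suppose in addition that $a_n=n^{-\alpha+o(1)}$ and $b_n=n^{-\mu+o(1)}$ with $0<\mu<\alpha<1$. Then $J_n\to0$ almost surely if and only if $y\,\PP\{-\log f(X)>y\}\to0$ as $y\to\infty$. If this expression has a limit $\tau\in[0,\infty]$, then
$$J_n\longrightarrow c_K\,\tau\log\frac{1-\mu}{1-\alpha}\quad\text{almost surely.}$$
\end{theo}

\paragraph{Remark.} The remainder in (\ref{exact}) tends to zero even if the integral diverges. Condition (\ref{reg}) holds for every admissible pair if $\log f$ is uniformly continuous. It also holds in the setting of \cite{DE} when $f>0$ everywhere, since condition $(D.ii)$ of that paper gives $f(y)\ge f(x)/2$ for $f(x)\ge1/n$, $|x-y|\le b_n^{1/d}$ and large $n$. As an example take $d=1$, the uniform kernel, and
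$$f(x)=\frac1{2(e+|x|)\log^2(e+|x|)},\qquad a_n=n^{-1/3},\qquad b_n=n^{-1/5}.$$
Here $\log f$ is Lipschitz and $\tau=1$. Every deterministic bandwidth sequence in this range is consistent, but $J_n\to\log(6/5)$.\\

The four theorems are proved in Sections 2 to 5. The upper bounds in Theorem \ref{th1} use the dyadic blocking of \cite{EM,DE}. The lower bound rests on a deterministic inequality, Lemma \ref{key}. In Section 3 we compare the bias with a maximal function and pass to almost sure statements by concentration. Section 4 analyses the resulting criterion, and Section 5 evaluates the contribution of the isolated observations.

\section{Proof of Theorem \ref{th1}}

For $Q\in\dc_j$ let $3Q$ be the union of the $3^d$ cubes of $\dc_j$ which touch $Q$. The assumptions on $K$ give, for $j=j(h)$,
\begin{equation}\label{sand}
\kappa_0q^{j-1}I\{x\in Q_{j+s}(t)\}\le K_h(x-t)\le\kappa q^jI\{x\in3Q_j(t)\}.
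\end{equation}
Given a finite measure $\nu$, set
$$g_j(t):=q^j\sqrt{\nu(Q_j(t))}.$$
If $R\in\dc_j$ has positive mass and children $R_1,\ldots,R_q\in\dc_{j+1}$, put $u_r=\sqrt{\nu(R_r)/\nu(R)}$. Then
\begin{equation}\label{child}
\sum_{r=1}^qu_r^2=1\qquad\text{and}\qquad g_{j+1}=qu_rg_j\ \text{ on }R_r.
\end{equation}

\begin{lem}\label{key}
There is a constant $C$, depending only on $d$, such that for all finite measures $\nu$, all $k\le l$ and all $Q\in\dc_k$,
$$\int_Q\sum_{j=k}^lg_j\,dt\le C\int_Q\max_{k\le j\le l}g_j\,dt.$$
\end{lem}

This resembles the inequalities of Muckenhoupt and Wheeden \cite{MW} and of Wolff \cite{HW}, which compare sums and maxima of the quantities $q^{\gamma j}\nu(Q_j(t))$ for $0<\gamma<1$. Our case corresponds to $\gamma=2$. We use a logarithmic potential function, in the spirit of Gundy's converse to Doob's inequality \cite{Gu}.

\begin{proof}
All integrals are over $Q$. Put
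$$G_j=\max_{k\le i\le j}g_i,\qquad w_j=\int g_j,\qquad W=\int G_l,\qquad\Phi_j=\int g_j\log\frac{G_j}{g_j}.$$
Integrands are taken to be zero where the factor in front of the logarithm vanishes. Note that $g_j=0$ implies $g_{j+1}=0$. We have $\Phi_k=0\le\Phi_l$ and, for $k\le j<l$,
\begin{equation}\label{three}
\Phi_{j+1}-\Phi_j=\int g_{j+1}\log\frac{G_{j+1}}{G_j}+\int(g_{j+1}-g_j)\log\frac{G_j}{g_j}-\int g_{j+1}\log\frac{g_{j+1}}{g_j}.
\end{equation}
Since $g_{j+1}\le qG_j$ and $\log x\le x-1$, the first integral is at most $q\int(G_{j+1}-G_j)$.

By (\ref{child}), the average of $g_{j+1}-g_j$ over a cube of $\dc_j$ is $\sigma_j:=(\sum_ru_r-1)g_j$. Thus $0\le\sigma_j\le qg_j$ and $\int\sigma_j=w_{j+1}-w_j$. The function $G_j/g_j$ is constant on these cubes. Using $\log x\le2\log m+x/m^2$ with $m=l-j$, we bound the second integral by
$$\int\sigma_j\log\frac{G_j}{g_j}\le2(w_{j+1}-w_j)\log(l-j)+\frac{qW}{(l-j)^2}.$$

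For the third integral, the average of the integrand over a cube of $\dc_j$ is $g_j\sum_ru_r\log(qu_r)$. On the compact set $\{u\in[0,1]^q:\sum u_r^2=1\}$, the continuous function $\sum u_r-1$ is nonnegative and vanishes only at the coordinate vectors. At these points the continuous function $\sum u_r\log(qu_r)$ equals $\log q>1/2$. Hence, for some $C_1=C_1(d)$,
$$\sum_ru_r\log(qu_r)\ge\frac12-C_1\Big(\sum_ru_r-1\Big).$$
The third integral is therefore at least $w_j/2-C_1(w_{j+1}-w_j)$.

Summing (\ref{three}) over $j$ and using $w_l\le W$, we obtain
$$\frac12\sum_{j=k}^lw_j\le(3q+C_1+1)W+2\sum_{j=k}^{l-1}(w_{j+1}-w_j)\log(l-j).$$
Finally, $2\log m\le m/4+3$ and
$$\sum_{j=k}^{l-1}(l-j)(w_{j+1}-w_j)=\sum_{j=k+1}^l(w_j-w_k)\le\sum_{j=k}^lw_j.$$
It follows that $\frac14\sum_{j=k}^lw_j\le(3q+C_1+4)W$.
\end{proof}

In the rest of this section, constants may also depend on $p$ and $\Lambda$. Put $k=j(b)$ and $l=j(a)$. On each cube of $\dc_k$ we replace $\psi$ by its value at the center. This changes $\psi$ by at most a factor $\Lambda$, and its values on touching cubes then differ by at most a factor $\Lambda$. Let $g_j$ be formed from the counting measure $N=\sum_{i=1}^n\delta_{X_i}$, and set
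$$v_j:=n^{-p}\,\E\int g_j^p\,\psi\,dt,\qquad j\ge k.$$
By (\ref{child}), $\int_Rg_{j+1}^p=q^{p-1}\sum_ru_r^p\int_Rg_j^p$. Since $\min(1,q^{1-p/2})\le\sum_r u_r^p\le q$, we get
\begin{equation}\label{growth}
\min(q^{p-1},q^{p/2})\,v_j\le v_{j+1}\le q^pv_j.
\end{equation}

\begin{lem}\label{two}
We have
$$c\,n^{-p}\,\E\int\max_{k\le j\le l}g_{j+s}^p\,\psi\,dt\le V_{n,p}(a,b)\le C\sum_{j=k}^lv_j.$$
Moreover, $V_{n,p}(h,h)\asymp v_{j(h)}$ for $a\le h\le b$.
\end{lem}

\begin{proof}
Fix $t$, and let $\varepsilon_i$ be independent Rademacher variables, independent of everything else. If $j(h)=j$, only the $m=N(3Q_j(t))$ observations in $3Q_j(t)$ contribute to $f_{n,h}(t)$. The vectors in $\R^m$ formed by the corresponding values $K((X_i-t)/h^{1/d})$ have Euclidean norm at most $\kappa\sqrt m$. By $(K.iii)$ they can be covered by $A_1\epsilon^{-A_2}$ Euclidean balls of radius $\epsilon\kappa\sqrt m$. The entropy bound for sub-Gaussian processes \cite[Section 2.2]{VW} gives, conditionally on the sample,
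$$\Big\|\sup_{j(h)=j}\Big|\sum_i\varepsilon_iK\Big(\frac{X_i-t}{h^{1/d}}\Big)\Big|\Big\|_{L_p}\le C\sqrt m\int_0^1\sqrt{\log(2A_1\epsilon^{-A_2})}\,d\epsilon\le C\sqrt m.$$
By symmetrization,
\begin{equation}\label{block}
\E\sup_{j(h)=j}|f_{n,h}(t)-\E f_{n,h}(t)|^p\le C(q^j/n)^p\,\E N(3Q_j(t))^{p/2}.
\end{equation}
Integrating against $\psi$ and summing over $j$ proves the upper bound.

For the lower bound take an independent copy $(X_i')$ of the sample, and put $\xi_i(h)=K_h(X_i-t)-K_h(X_i'-t)$. These processes are independent and symmetric, so
$$\E\sup_{a\le h\le b}\Big|\sum_i\varepsilon_i\xi_i(h)\Big|^p\le(2n)^p\,\E\sup_{a\le h\le b}|f_{n,h}(t)-\E f_{n,h}(t)|^p.$$
Let $\E'$ denote expectation given $X_1,\ldots,X_n$. For $k\le j\le l$ choose $h\in[a,b]$ with $j(h)=j$. Let $m=N(Q_{j+s}(t))$, and let $m'$ be the number of $i$ with $X_i\in Q_{j+s}(t)$ and $|X_i'-t|>b^{1/d}/2$. For these $i$, (\ref{sand}) gives $\xi_i(h)\ge\kappa_0q^{j-1}$. If $m\ge1$, then (\ref{small}) gives $\E'\sqrt{m'}\ge\E'm'/\sqrt m\ge\sqrt m/2$. By Khintchine's inequality,
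$$\E'\Big|\sum_i\varepsilon_i\xi_i(h)\Big|\ge c\,q^j\,\E'\sqrt{m'}\ge c\,g_{j+s}(t).$$
This holds for each $j$, so Jensen's inequality yields
$$\E'\sup_{a\le h\le b}\Big|\sum_i\varepsilon_i\xi_i(h)\Big|^p\ge c\max_{k\le j\le l}g_{j+s}(t)^p.$$
Taking expectations and integrating proves the lower bound. For a single bandwidth the same arguments give $cv_{j(h)+s}\le V_{n,p}(h,h)\le Cv_{j(h)}$, and the last assertion follows from (\ref{growth}).
\end{proof}

If $p>1$, the $v_j$ grow geometrically by (\ref{growth}). Hence $V_{n,p}(a,b)\le Cv_l\le CV_{n,p}(a,a)$, which proves (\ref{pbig}).

If $p=1$, we apply Lemma \ref{key} on each cube of $\dc_{k+s}$, where $\psi$ is constant. Together with Lemma \ref{two} and (\ref{growth}) this gives
\begin{equation}\label{sumv}
V_{n,1}(a,b)\asymp\sum_{j=k}^lv_j.
\end{equation}
As $2^ia$ runs through $[a,b]$, the index $j(2^ia)$ takes each value in $\{k,\ldots,l\}$ at most $d$ times. The only value it can miss is $k$, and in that case $k<l$ and $v_k\le v_{k+1}$. So (\ref{pone}) follows from (\ref{sumv}) and the last assertion of Lemma \ref{two}.

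Finally let $\psi\equiv1$, so that $v_j=n^{-1}\sum_{Q\in\dc_j}\E\sqrt{N(Q)}$. A binomial variable $Z$ with mean $\lambda$ satisfies $\E\sqrt Z\le\min(\lambda,\sqrt\lambda)$. H\"older's inequality $\E Z\le(\E\sqrt Z)^{2/3}(\E Z^2)^{1/3}$ gives $\E\sqrt Z\ge\lambda/\sqrt{1+\lambda}$. Thus (\ref{sumv}) becomes $V_{n,1}(a,b)\asymp S_n(a,b)$.\qed

\section{Proof of Theorem \ref{th2}}

For a finite measure $\nu$ with total mass $\|\nu\|$, set
$$M_{a,b}\nu(t)=\sup_{a\le h\le b}\int K_h(x-t)\,\nu(dx),\qquad F_j^\nu(t)=q^j\nu(Q_j(t)),$$
and for $k\le l$,
$$D_\nu(k,l)=\int\log(F_l^\nu/F_k^\nu)\,d\nu=\int F_l^\nu\log(F_l^\nu/F_k^\nu)\,dt.$$
We have $F_l^\nu\le q^{l-k}F_k^\nu$, and the negative part of the last integrand is at most $F_k^\nu/e$. Together with Jensen's inequality this shows that
\begin{equation}\label{Dfacts}
0\le D_\nu(k,l)\le(l-k)\log q,\qquad\int\log_+(F_l^\nu/F_k^\nu)\,d\nu\le D_\nu(k,l)+\|\nu\|.
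\end{equation}
Also $D_\nu(k,l)=D_\nu(0,l)-D_\nu(0,k)$. The next lemma is a version for finitely many scales of the theorems of Stein \cite{St} and Gundy \cite{Gu}.

\begin{lem}\label{stein}
For $0<a\le b\le1$, $k=j(b)$ and $l=j(a)$,
$$\int M_{a,b}\nu\,dt\asymp\|\nu\|+D_\nu(k,l).$$
\end{lem}

\begin{proof}
Put $F_j^*=\max_{k\le i\le j}F_i^\nu$. The set $\{F_l^*>\lambda\}$ is the disjoint union of the maximal cubes $Q\in\dc_k\cup\dots\cup\dc_l$ with $\nu(Q)>\lambda\,\vol(Q)$. By (\ref{sand}), the corresponding cubes $3Q$ cover $\{M_{a,b}\nu>3^d\kappa\lambda\}$. Hence $\int M_{a,b}\nu\le C\int F_l^*$. Conversely, (\ref{sand}) gives
$$F_l^*\le CM_{a,b}\nu+F_k^\nu+\dots+F_{k+s-1}^\nu,$$
and $\int F_j^\nu=\|\nu\|\le\int M_{a,b}\nu$. Thus $\int M_{a,b}\nu\asymp\int F_l^*$.

On each cube of $\dc_k$ with positive mass, $Y_j=F_j^\nu/F_k^\nu$ is a martingale under the uniform distribution. Doob's inequality $\E\max_jY_j\le\frac e{e-1}(1+\E Y_l\log_+Y_l)$ and (\ref{Dfacts}) yield $\int F_l^*\le C(\|\nu\|+D_\nu(k,l))$. In the other direction, $\int F_l^*\ge\|\nu\|$, and since $F_{j+1}^\nu\le qF_j^*$,
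$$D_\nu(k,l)\le\int\log\frac{F_l^*}{F_k^*}\,d\nu=\sum_{j=k}^{l-1}\int F_{j+1}^\nu\log\frac{F_{j+1}^*}{F_j^*}\,dt\le q\sum_{j=k}^{l-1}\int(F_{j+1}^*-F_j^*)\,dt\le q\int F_l^*\,dt.$$
\end{proof}

For a single point mass we need a more precise estimate.

\begin{lem}\label{point}
For $0<a\le\theta$,
$$\Big|\int\sup_{a\le h\le\theta}K_h(x)\,dx-c_K\log(\theta/a)\Big|\le C.$$
\end{lem}

\begin{proof}
Put $v(x)=(2|x|)^d$ and $K^*=\sup_{h>0}K_h$. Since $K^*$ is homogeneous of degree $-d$, its integral over $\{a\le v\le\theta\}$ is $c_K\log(\theta/a)$. For $x\ne0$ we have $K_h(x)=0$ if $h<v(x)$, and $K_h(x)\ge\kappa_0/h$ if $h=q^{s-1}v(x)$. As $K_h\le\kappa/h$, the supremum defining $K^*(x)$ can be restricted to $v(x)\le h\le\Gamma v(x)$, where $\Gamma=\kappa q^{s-1}/\kappa_0$.

So the integrand in the lemma, which never exceeds $K^*$, equals $K^*$ on $\{a\le v\le\theta/\Gamma\}$. It vanishes on $\{v>\theta\}$ and is at most $\kappa/a$ on $\{v<a\}$, a set of volume $a$. The lemma follows.
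\end{proof}

Now fix an admissible pair. Write $M_n=M_{a_n,b_n}$ and $P_n=N/n$, and put
$$I_n=\int M_nP_n\,dt-1,\qquad B_n=\int\sup_{a_n\le h\le b_n}|\E f_{n,h}-f|\,dt.$$
By Lemma \ref{point}, changing one observation changes $J_n$ and $I_n$ by at most $C(\log n)/n$ for large $n$. McDiarmid's bounded difference inequality \cite{McD}, used as in Devroye \cite{D91}, gives
$$\PP\{|J_n-\E J_n|>\epsilon\}\le2\exp(-c\epsilon^2n/\log^2n),$$
and likewise for $I_n$. By the Borel--Cantelli lemma,
\begin{equation}\label{conc}
J_n-\E J_n\to0\quad\text{and}\quad I_n-\E I_n\to0\quad\text{almost surely.}
\end{equation}
Only the tails and the high peaks of $f$ contribute to these expectations.

\begin{lem}\label{local}
Let $A$ be a bounded Borel set on which $f$ is bounded, and let $P''$ and $P_n''$ be the restrictions of $P$ and $P_n$ to $A^c$. Then each of the differences
$$\E J_n-\E\int M_nP_n''\,dt,\qquad\E I_n-\E\int M_nP_n''\,dt,\qquad B_n-\int M_nP''\,dt$$
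has absolute value at most $P(A^c)+o(1)$.
\end{lem}

\begin{proof}
Let $f'=fI_A$ and $f'_{n,h}(t)=n^{-1}\sum_iK_h(X_i-t)I_A(X_i)$. Suprema are over $a_n\le h\le b_n$. The functions $\sup_h|\E f'_{n,h}-f'|$ are uniformly bounded, vanish outside a fixed bounded set, and tend to zero at every Lebesgue point of $f'$. So their integrals tend to zero. The proof of (\ref{block}), with $p=1$ and only the observations in $A$ counted, gives
$$\E\sup_h|f'_{n,h}(t)-\E f'_{n,h}(t)|\le C\sum_{j\le l_n}\sqrt{\|f'\|_\infty q^j/n}\le C\sqrt{\|f'\|_\infty/(na_n)},$$
and the left side again vanishes outside a fixed bounded set. Hence $\zeta_n:=\sup_h|f'_{n,h}-f'|$ satisfies $\E\int\zeta_n\to0$. The first two assertions now follow from
$$\Big|\sup_h|f_{n,h}-f|-M_nP_n''\Big|\le\zeta_n+fI_{A^c},\qquad|M_nP_n-f-M_nP_n''|\le\zeta_n+fI_{A^c}.$$
The third follows from the analogue of the first inequality for $\E f_{n,h}$.
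\end{proof}

Taking $A=\{x:|x|\le R,\ f(x)\le R\}$ with $R$ large, we can make $\delta:=P(A^c)$ as small as we please. Thus $\E J_n-\E I_n\to0$, and (\ref{mass}) follows from (\ref{conc}).

Next we show that
\begin{equation}\label{bias}
cD_n-o(1)\le B_n\le CD_n+o(1).
\end{equation}
Let $P'=P-P''$. The conditional entropy of $I_A(X)$ given $Q_j(X)$ is
$$e_j=-\int\log(F_j^{P'}/F_j)\,dP'-\int\log(F_j^{P''}/F_j)\,dP''.$$
It lies between $0$ and $\eta(\delta):=-\delta\log\delta-(1-\delta)\log(1-\delta)$. From the definitions,
$$D_{P'}(k_n,l_n)+D_{P''}(k_n,l_n)-D_n=e_{k_n}-e_{l_n}.$$
Moreover, by bounded convergence on a bounded set,
$$D_{P'}(k_n,l_n)=\int F_{l_n}^{P'}\log F_{l_n}^{P'}\,dt-\int F_{k_n}^{P'}\log F_{k_n}^{P'}\,dt\longrightarrow0.$$
Therefore $|D_{P''}(k_n,l_n)-D_n|\le\eta(\delta)+o(1)$. Lemmas \ref{stein} and \ref{local} now give (\ref{bias}) up to an additional error $C(\delta+\eta(\delta))$, with constants not depending on $A$. Letting $\delta\to0$ proves (\ref{bias}).

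Finally, let $V_n=V_{n,1}(a_n,b_n)$ with $\psi\equiv1$. Jensen's inequality gives $B_n\le\E J_n$. The triangle inequality gives $V_n\le\E J_n+B_n$ and $\E J_n\le V_n+B_n$. So $\E J_n\asymp V_n+B_n$. Since $P$ is absolutely continuous, (\ref{small}) holds with $b=b_n$ for large $n$, and then $V_n\asymp S_n$ by Theorem \ref{th1}. Combining this with (\ref{bias}) and (\ref{conc}) proves (\ref{crit}).\qed

\section{Proof of Theorem \ref{th3}}

By Theorem \ref{th2} we only have to study $S_n+D_n$. With $\varphi(x)=\min(1,x^{-1/2})$,
\begin{equation}\label{Sform}
S_n(a,b)=\E\sum_{j=j(b)}^{j(a)}\varphi\big(nq^{-j}F_j(X)\big).
\end{equation}
The function $\Sigma(x)=\sum_{i\ge0}\varphi(q^ix)$ decreases to zero as $x\to\infty$, and
\begin{equation}\label{Sigma}
c\log_+(1/x)\le\Sigma(x)\le C(1+\log_+(1/x)).
\end{equation}
Let $F_*=\inf_{j\ge0}F_j$, so that $F_*\le F_0\le1$. (Minimal functions of this kind are also used in entropy estimation, see \cite{DG22}.) For $0<u<1$, the set $\{F_*<uF_0\}$ is a disjoint union of dyadic cubes $Q$ with $P(Q)<u\int_QF_0\,dt$. Hence $\PP\{F_*(X)<uF_0(X)\}\le u$. It follows that $F_*(X)>0$ almost surely and that
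\begin{equation}\label{minimal}
\E\log(1/F_*(X))\le1+\E\log(1/F_0(X))=1+H.
\end{equation}
We also recall that $F_j\to f$ almost everywhere.

\paragraph{Sufficiency in (a).} Assume (\ref{ent}). By Jensen's inequality,
$$D_P(0,l)\le\int F_l\log_+F_l\,dt+H\le\int f\log_+f\,dt+H.$$
So the nondecreasing sequence $D_P(0,l)$ converges, and $D_n=D_P(0,l_n)-D_P(0,k_n)\to0$. By (\ref{Sform}), $S_n\le\E\Sigma(nq^{-l_n}F_*(X))$. Since $nq^{-l_n}\ge na_n/q\to\infty$, this tends to zero by (\ref{Sigma}), (\ref{minimal}) and dominated convergence.

\paragraph{Necessity in (a).} Assume that (\ref{ent}) fails. Suppose first that $D_P(0,l)\to\infty$. For large $n$ take $a_n=n^{-1/2}$ and $b_n=q^{-k_n}$, where $k_n=\lfloor D_P(0,l_n)/(2\log q)\rfloor$. Then $k_n\to\infty$, and $k_n\le l_n/2$ by (\ref{Dfacts}), so the pair is admissible. Again by (\ref{Dfacts}),
$$D_n\ge D_P(0,l_n)-k_n\log q\ge D_P(0,l_n)/2\longrightarrow\infty.$$

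Suppose next that $D_P(0,l)$ is bounded. Then $\E\log_+(f(X)/F_0(X))<\infty$ by (\ref{Dfacts}) and Fatou's lemma. As $F_0\le1$, the first half of (\ref{ent}) holds, so we must have $H=\infty$. The inequality $\log(1/F_0)\le\log_+(1/f)+\log_+(f/F_0)$ then shows that $\E\log_+(1/f(X))=\infty$. By (\ref{Sigma}), for each integer $r\ge1$ there is an $m_r$ with
$$\E\sum_{i=0}^{m_r}\varphi(rq^if(X))>r.$$
For $l=j(r/n)$ we have $nq^{-l}\le r$, so (\ref{Sform}) gives
$$S_n(r/n,rq^{m_r}/n)\ge\E\sum_{i=0}^{m_r}\varphi(rq^iF_{l-i}(X)).$$
By bounded convergence the right side exceeds $r$ for all $n\ge n_r$, say. We may take $(n_r)$ strictly increasing and $n_r\ge r^2q^{m_r}$. Setting $a_n=r/n$ and $b_n=rq^{m_r}/n$ for $n_r\le n<n_{r+1}$, we obtain an admissible pair with $S_n\to\infty$.

\paragraph{Part (b).} If $b_n/a_n$ is bounded, then $l_n-k_n\le m$ for some $m$. By bounded convergence,
$$S_n\le(m+1)\,\E\varphi(nq^{-l_n}F_*(X))\to0,\qquad D_n\le\E\log_+\frac{F_{l_n}(X)}{F_{k_n}(X)}\to0,$$
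the last ratio being at most $q^m$ and tending to one almost surely. If $b_n/a_n$ is unbounded, choose $n_1<n_2<\cdots$ with $l_{n_r}-k_{n_r}\ge r2^r$. Let $f$ spread mass $2^{-r}$ uniformly over $n_r$ cubes of $\dc_0$, using different cubes for different $r\ge1$. Every dyadic subcube of these $n_r$ cubes has mass less than $1/n_r$. Hence $S_{n_r}\ge(l_{n_r}-k_{n_r})2^{-r}\ge r$.\qed

\section{Proof of Theorem \ref{th4}}

In this section constants may depend on $\Lambda$. Averaging (\ref{reg}) over $y$, for one fixed $n$, shows that $f$ is bounded. Let $\theta_n(x)=\max\{a_n,\min(b_n,1/(nf(x)))\}$ and
$$\ell_n(x):=\log\frac{\theta_n(x)}{a_n}=\int_{a_n}^{b_n}I\{nhf(x)<1\}\,\frac{dh}h.$$
The integral in (\ref{exact}) equals $T_n:=\E\ell_n(X)$. Take $A=[-R,R]^d$ and $\delta=\PP\{|X|>R-1\}$. Then
$$\E\,\ell_n(X)I_A(X)\le\int_{a_n}^{b_n}\frac{\vol(A)}{nh}\,\frac{dh}h\le\frac{\vol(A)}{na_n}\longrightarrow0.$$
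In view of (\ref{conc}) and Lemma \ref{local}, (\ref{exact}) will follow on letting $R\to\infty$, once we show that for large $n$,
\begin{equation}\label{goal}
\Big|\E\int M_nP_n''\,dt-c_K\,\E\,\ell_n(X)I_{A^c}(X)\Big|\le C\delta.
\end{equation}

\paragraph{Upper bound.} If $\theta_n(x)<h\le b_n$, then $nhf(x)>1$. Therefore
$$M_nP_n''(t)\le\frac1n\sum_{i:X_i\notin A}\ \sup_{a_n\le h\le\theta_n(X_i)}K_h(X_i-t)+U_n(t),$$
where
$$U_n(t)=\sup_{a_n\le h\le b_n}\frac1n\sum_{i:X_i\notin A}K_h(X_i-t)I\{nhf(X_i)>1\}.$$
By Lemma \ref{point}, the expected integral of the first term is at most $c_K\E\,\ell_n(X)I_{A^c}(X)+C\delta$. Since $U_n(t)=0$ for $|t|\le R-1$, it suffices to prove that $\E U_n(t)\le Cf(t)$.

Fix $t$, and for $k_n\le j\le l_n$ set
$$E_j=\big\{x:|x-t|\le\min(2^{-j},b_n^{1/d}),\ f(x)>q^{j-1}/n\big\},\qquad Z_j=q^jN(E_j)/n.$$
Then $U_n(t)\le\kappa\max_jZ_j$. Let $n$ be so large that $q^{k_n-1}\ge2\Lambda$. If $E_j$ is not empty, (\ref{reg}) gives
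\begin{equation}\label{active}
nf(t)\ge q^{j-1}/(2\Lambda)\ge1.
\end{equation}
A second application of (\ref{reg}) then gives $f\le2\Lambda f(t)$ on $E_j$. Hence $\E Z_j\le Cf(t)$ and $\mathrm{Var}(Z_j)\le Cq^jf(t)/n$. Summing only over those $j$ which satisfy (\ref{active}), we find that
$$\E\max_jZ_j\le\max_j\E Z_j+\sum_j\sqrt{\mathrm{Var}(Z_j)}\le Cf(t),$$
as required.

\paragraph{Lower bound.} Here logarithms of nearest neighbor distances appear, as in the Kozachenko--Leonenko entropy estimator (see \cite{DG22}). Let $\rho_i=\min_{m\ne i}|X_m-X_i|$ and $\omega_i=\min(\rho_i^d,b_n)$. For $h\le\omega_i$, the function $K_h(X_i-\cdot)$ vanishes outside the cube $\{t:|t-X_i|\le\rho_i/2\}$. These cubes have disjoint interiors, so Lemma \ref{point} gives
$$\int M_nP_n''\,dt\ge\frac1n\sum_{i:X_i\notin A}\big(c_K\log_+(\omega_i/a_n)-C\big).$$
For $h\le b_n$, (\ref{reg}) implies that $\PP\{\rho_1^d<h\mid X_1=x\}\le q\Lambda h(nf(x)+1)$. Consequently,
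\begin{align*}
\E[\log_+(\omega_1/a_n)\mid X_1=x]&=\int_{a_n}^{b_n}\PP\{\rho_1^d\ge h\mid X_1=x\}\,\frac{dh}h\\
&\ge\ell_n(x)-q\Lambda\int_{a_n}^{b_n}(nf(x)+1)I\{nhf(x)<1\}\,dh\\
&\ge\ell_n(x)-2q\Lambda.
\end{align*}
Integrating over $x\notin A$ with respect to $P$ completes the proof of (\ref{goal}), and hence of (\ref{exact}).

\paragraph{Polynomial ranges.} With $L=-\log f(X)$ we have
$$T_n=\int_{\log(na_n)}^{\log(nb_n)}\PP\{L>y\}\,dy.$$
The limits of integration are asymptotic to $(1-\alpha)\log n$ and $(1-\mu)\log n$. So $y\PP\{L>y\}\to\tau$ implies that $T_n\to\tau\log\frac{1-\mu}{1-\alpha}$. Conversely, for large $n$,
$$T_n\ge\tfrac12(\alpha-\mu)\,(\log n)\,\PP\{L>\log n\}.$$
Since $\log(n+1)/\log n\to1$, it follows that $T_n\to0$ forces $y\PP\{L>y\}\to0$.\qed

\end{document}
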